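# Measuring Model Misspecification when Densities May Vanish: Uniform Asymptotic Normality and Local Minimax Rates for the Kullback-Leibler Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Amico (2003) weights competing parametric densities through a normal approximation to their estimated Kullback-Leibler distance from the true density. The approximation requires a smooth univariate density that is bounded away from zero, and a misspecification that shrinks at a prescribed rate. This paper constructs a bias-corrected estimate of the distance for i.i.d. data from a Hölder density on $[0,1]^d$, of any known smoothness $s>0$, which may vanish. For smooth parametric models with a well-separated best approximation, and for suitable bandwidths, the studentized estimate is asymptotically normal around the true distance, uniformly over all sizes of misspecification.

The paper also determines how accurately a distance of size at most $\delta$ can be estimated. For a class of models with a boundary zero of order $1/\gamma>s$, which includes truncated Gamma families, the minimax root mean squared error is of order

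$$n^{-\frac{4s}{4s+d}}+\sqrt{\frac{\delta\log(1/\delta)}{n}}+\delta^{\frac{\gamma}{1+\gamma}}\,n^{-\frac{s}{s+d}}(\log n)^{-\frac{s+2d}{s+d}}$$

whenever $\max\{n^{-4s/(4s+d)},(\log n/n)^{s(1+\gamma)/(s+d)}\}\le\delta\le1/2$. One estimator attains this rate without knowing $\delta$ or $\gamma$.

## 1 Introduction

> "Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful." (Box and Draper, 1987, p. 74)

A forecaster who works with several imperfect models needs to know how far each one is from the truth, and how precisely the data reveal that distance. For a parametric family $\{f_\theta\}$ and a true density $g$, the natural measure is

$$KI(g)=\min_\theta KI(g,f_\theta),\qquad KI(g,f)=\int g\log(g/f).$$

D'Amico (2003) estimates it from a pilot kernel density with bandwidth $h$. Her Theorem 3, on which the combination weights rest, states a normal limit at rate $nh^{1/2}$. It has three restrictions. The density is univariate, has a Lipschitz second derivative and is bounded away from zero. The misspecification is of order $1/(nh^{1/2})$. Finally, the centering contains a term that involves the unknown $g$.

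This paper removes these restrictions by correcting the bias of the statistic, while keeping independent data and compact support. Theorem 1 gives a normal limit centered at $KI(g)$, with an estimated standard error. It covers every smoothness and dimension, and both $g$ and the model may vanish. For suitable bandwidths it is uniform over all Hölder densities whose best approximation is well separated.

Zeros matter in this problem: the Gamma, Weibull and double Gamma densities fitted by D'Amico all have one. Theorems 2 and 3 show that a zero can change the attainable accuracy even when the model is almost correct. For models with a sufficiently flat boundary zero, they give the minimax error as a function of the size $\delta$ of the misspecification, including the logarithmic factors, over the range stated in the abstract. In that range, the confidence intervals from Theorem 1 can be made to have this order of length, up to a factor that diverges arbitrarily slowly.

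Three groups of earlier results are close to this work. The first concerns limit laws. Hall (1984), Fan (1994) and Hong and White (2005) developed the theory of degenerate statistics used by D'Amico. Sreekumar, Goldfeld and Kato (2024) obtain separate null and alternative limits, assuming weak convergence of the density estimate. Berrett, Samworth and Yuan (2019) prove root-$n$ normality of entropy estimates for densities that need not be bounded below. A root-$n$ expansion, however, is too coarse near the model, where its variance tends to zero.

The second group concerns rates. For smooth functionals, the rate $n^{-4s/(4s+d)}+n^{-1/2}$ and the use of quadratic and cubic corrections come from Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Robins et al. (2016) prove normality of quadratic estimators. For densities bounded below, Theorem 1 combines these ideas. For densities that may vanish, the closest work is Han, Jiao, Weissman and Wu (2020). They estimate entropy at rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ when $s\le2$, and their lower bound for Hölder balls equals the rate in the abstract at constant $\delta$. Their bounds are worst-case over the whole ball. The subject here is the gain in accuracy as $g$ approaches a model, together with the limit law.

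The third group concerns testing. The radius $n^{-4s/(4s+d)}$ goes back to Ingster (1987). Balakrishnan and Wasserman (2019) show how regions of low null density affect testing in total variation. Canonne et al. (2022) study the passage from testing to estimation for discrete distributions in that distance. To my knowledge, neither the three-term rate nor the uniform limit law with vanishing densities appears in this literature.

Section 2 constructs the statistic and Section 3 relates it to model weights. Section 4 states the results, Section 5 applies them to the Gamma family, and Section 6 concludes. The proofs are in the Appendix.

## 2 Description of the estimation and selection method

The data are i.i.d. with density $g$ on $S=[0,1]^d$. They are divided into a main sample $X_1,\dots,X_n$ and a pilot sample of size $n_0=\lceil\eta n\rceil$, where $\eta>0$ is fixed and may be small. Write $P_n$ for the average over the main sample and $P$ for expectation under $g$.

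With $\psi(u)=u\log u-u+1$, a positive pilot $w$ satisfies

$$KI(g,f_\theta)=P\log\frac{w}{f_\theta}+1-\int w+\Psi,\qquad \Psi=\int w\,\psi(g/w). \tag{1}$$

The first term is a mean, so the main task is to estimate $\Psi$.

A polynomial in $x$ always has degree less than $s$. A dyadic number is a power of $1/2$. Put

$$\mu=\frac{\log n}{n},\qquad \beta=\mu^{1/(2s+d)},\qquad h_*=n^{-2/(4s+d)}.$$

Let $H$ be the largest dyadic number not exceeding $\mu^{1/(s+d)}$, and let $\tau=H^s$. The bandwidth $h$ is chosen in $[n^{-2/d},h_*]$.

The constants $\Lambda,A,\kappa,c_1,c_2$ below depend only on $s$, $d$, $\eta$ and the Hölder radius $L$, and are fixed in the Appendix. Set $N=\lfloor c_1\log n\rfloor$ and $m=\lfloor c_2\log n\rfloor$.

**Step 1: zones.** For a dyadic cube $Q$ of side $a\ge H$, let $\hat p_Q$ be the orthogonal series estimate of $g$ on $Q$, computed from the pilot sample and an orthonormal basis of the polynomials in $L^2(Q)$. *Accept* $Q$ if

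$$a\ge H^{1-\kappa}\quad\text{and}\quad\min_Q\hat p_Q\ge\max\Big\{\tfrac14\max_Q\hat p_Q,\ \tfrac12\Lambda a^s\Big\}.$$

Let $S_a$ be the union of the maximal accepted cubes of side $a$, and let $S_0$ be the rest of $S$. Whenever a side $a$ is given, define $z$ and $\bar z$ by

$$a=H^z,\qquad \bar z=1-z.$$

Thus $\bar z\ge\kappa$ for accepted cubes. Let $\beta_a$ and $h_a$ be the largest dyadic numbers not exceeding $a\beta^{\bar z}$ and $a^{1+\kappa}h^{\bar z}$, respectively. Divide $S_a$ into *base cubes* of side $\beta_a$, and $S_0$ into base cubes of side $H$. The cubes of *level* $j$ are obtained by halving the sides of the base cubes $j$ times.

Given a positive function $w$, take a basis $\{e\}$ of the piecewise polynomials of level $j$ that is orthonormal in $L^2(1/w)$. Define

$$\Pi_j(x,x')=\sum_e\frac{e(x)e(x')}{w(x')},\qquad V_j(x)=\sum_e e(x)^2.$$

The integral operator $\Pi_j$ is the orthogonal projection onto that space.

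**Step 2: the pilot.** On a base cube $Q\subset S_a$, put $w=\hat p_Q$.

On a base cube $Q\subset S_0$, consider the polynomials with values in $[\tau,L+1]$ whose coefficients, after rescaling $Q$ to the unit cube, are integer multiples of $\tau$. Let $\tilde g$ maximize, over this finite set,

$$\mathcal L(p)=\sum_{\text{pilot }X'\in Q}\log p(X')-n_0\int_Qp.$$

Then let $w$ solve

$$w=\max(\tilde g,R),\qquad R^2=\sum_{j=0}^N(H2^{-j})^{s+d}\,V_j. \tag{2}$$

The $V_j$ depend on $w$, and Lemma 3 shows that a solution exists. Equation (2) is a multiscale version of the change of density of Lewis (1978). It raises the pilot where the pilot is smaller than its own uncertainty.

**Step 3: the correction.** Put $K_0(x,x')=\Pi_0(x,x')-w(x)$ and $K_j=\Pi_j-\Pi_{j-1}$ for $j\ge1$. For $\mathbf j=(j_1,\dots,j_t)\in\mathbb N_0^t$, write $|\mathbf j|=\sum_lj_l$. For a union $D$ of base cubes, define

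$$U_{\mathbf j}(D)=\frac{(n-t)!}{n!}\sum_{i_1,\dots,i_t\ \text{distinct}}\int_Dw^{1-t}\prod_{l=1}^tK_{j_l}(x,X_{i_l})\,dx.$$

Fix an integer $\nu>2d/s$. Let $T(u)=(u-1)^\nu T_m(1-2u/A)$, where $T_m$ is the Chebyshev polynomial. Define coefficients $q_t$ by

$$\psi_m(u)=(u-1)^2\int_0^\infty\frac{y}{(1+y)^2}\,\frac{1-T(u)/T(-y)}{u+y}\,dy=\sum_{t=2}^{m+\nu+1}q_t(u-1)^t.$$

With $J_a=\log_2(\beta_a/h_a)$ and $N_a=\bar z\log_2(\beta^3/h_*^{9/4})$, set

$$\begin{aligned}\hat\Psi={}&\sum_tq_t\sum_{\mathbf j\in\mathbb N_0^t,\ |\mathbf j|\le N}U_{\mathbf j}(S_0)\\&+\sum_a\Big[\frac12\sum_{j_1,j_2\le J_a}U_{(j_1,j_2)}(S_a)-\frac16\sum_{\mathbf j\in\mathbb N_0^3,\ |\mathbf j|\le N_a}U_{\mathbf j}(S_a)\Big].\end{aligned}\tag{3}$$

Empty sums are zero. The use of an approximating polynomial of logarithmic degree follows Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015), Wu and Yang (2016) and Han et al. (2020). Discarding products of several fine levels is an idea used by Tchetgen et al. (2008).

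**Step 4: the statistic.** Let $\hat\theta$ maximize $P_n\log f_\theta$, and put

$$\widehat{KI}=P_n\log\frac{w}{f_{\hat\theta}}+1-\int w+\hat\Psi,\qquad \hat\sigma^2=\frac{\hat v}{n}+\frac{k}{2n^2}. \tag{4}$$

Here $\hat v$ is the empirical variance of $\log(w/f_{\hat\theta})(X_i)$. The number $k$ is the dimension of the space of piecewise polynomials on the *cells*, which are the dyadic cubes of side $h_a$ in $S_a$, for all $a$.

Truncate $\widehat{KI}$ to $[-n,n]$. If $w$ is not bounded below by a positive number, set $\widehat{KI}=0$ and $\hat\sigma=1$. Since $w$ and $\hat\Psi$ do not depend on the model, ranking candidates by $\widehat{KI}$ is the same as ranking them by maximized likelihood.

## 3 Description of the combination weights

D'Amico's weight for model $j$ is the normal probability of observing a distance larger than $\widehat{KI}_j$. It is computed as if all candidates had the same, vanishing, misspecification. With (4), one can instead choose a tolerance $\delta\ge0$ and use

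$$p_j=1-\Phi\big((\widehat{KI}_j-\delta)/\hat\sigma_j\big),$$

normalizing the $p_j$ to form the mixture.

Under the conditions of Theorem 1, $p_j$ is an asymptotically valid p-value for the hypothesis that model $j$ lies within $\delta$ of the truth. It is asymptotically uniform when the distance equals $\delta$, whatever the distances of the other candidates. This concerns the calibration of the weights. No optimality is claimed for the resulting mixture.

## 4 Asymptotic results

The assumptions are as follows.

**A1:** $g$ is a density on $S$ whose $C^s$ norm is at most $L$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

**A2:** The $f_\theta$ are densities on $S$. The set $\Theta$ is a point or a compact convex subset of a Euclidean space with nonempty interior. For almost every $x$, $\log f_\theta(x)$ is twice continuously differentiable in $\theta$. This function and its first two derivatives are bounded in norm by $b(x)$, where $\int b^q<\infty$ for all $q$.

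**A3:** There are $\gamma,B>0$ such that, for all $\theta$ and $t>0$,

$$|\{f_\theta\le t\}|\le Bt^\gamma,\qquad |f_\theta(x)^{1/(s\vee1)}-f_\theta(x')^{1/(s\vee1)}|\le B|x-x'|^{s\wedge1}.$$

**A4:** For a fixed $c_\Theta>0$, there is $\theta^*=\theta^*(g)$ such that $KI(g,f_\theta)-KI(g)\ge c_\Theta|\theta-\theta^*|^2$ for all $\theta\in\Theta$.

**A5** (for the lower bound only): A4 holds for every density satisfying A1. The model contains a density $f_0$ with $C^s$ norm less than $L$, such that $f_0(x)=x_1^{1/\gamma}\varphi_0(x)$ near the face $x_1=0$. Here $\varphi_0$ is smooth and positive, and $1/\gamma>s$.

A1 places no restriction on the zeros of $g$. A2 and A4 are stronger, uniform forms of the usual conditions for quasi maximum likelihood (White, 1982), although $\theta^*$ may lie on the boundary. For a minimal exponential family with $\Theta$ inside the interior of the natural parameter space, A4 holds for all $g$ by strong convexity.

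A3 describes the zeros of the model. Its second part is a flatness condition of the kind studied by Ray and Schmidt-Hieber (2017). In one dimension it allows zeros of any order between $s$ and $1/\gamma$.

Let $\mathcal G$ be the set of densities satisfying A1 and A4. Define

$$\ell=\log(g/f_{\theta^*}),\qquad v(g)=\operatorname{Var}_g\ell(X),$$

$$\rho_n=n^{-4s/(4s+d)},\qquad \tau_n=\Big(\frac{\log n}{n}\Big)^{s/(s+d)},\qquad r_n(\delta)=\rho_n+\frac{\tau_n}{\log^2n}\big(\delta+\tau_n^{1+\gamma}\big)^{\gamma/(1+\gamma)}.$$

### 4.1 Asymptotic distribution of KI

The error of $\widehat{KI}$ has three parts. The first is the sample mean of $\ell-P\ell$, which disappears under correct specification. The second is a degenerate quadratic statistic, which supplies D'Amico's rate $nh^{1/2}$ when $d=1$. The third is a remainder of order $r_n(KI(g))$.

The size of the remainder has a simple explanation. Emptying the set $\{f_\theta\le t\}$ costs about $t^{1+\gamma}$ in distance. A density within $\delta$ of the model can therefore vanish on a volume of about $\delta^{\gamma/(1+\gamma)}$. Each unit of such volume contributes an error of order $\tau_n/\log^2n$.

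**THEOREM 1 (Asymptotic normality):** *Assume A2 and A3. Let $h\le h_*$ and $n^2h^d\to\infty$, and put*

$$\bar\sigma_n(g)=\sqrt{v(g)/n}+1/(nh^{d/2}).$$

*Let $\mathcal G_n\subset\mathcal G$ satisfy $\sup_{g\in\mathcal G_n}r_n(KI(g))/\bar\sigma_n(g)\to0$. Then*

$$\sup_{g\in\mathcal G_n}\sup_{x\in\mathbb R}\left|\Pr\nolimits_g\left(\frac{\widehat{KI}-KI(g)}{\hat\sigma}\le x\right)-\Phi(x)\right|\to0.$$

*Moreover, $\hat\sigma/\bar\sigma_n(g)$ lies between two positive constants with probability tending to one uniformly. Both conclusions hold without A3 in either of these cases:*

*(a) $r_n(KI(g))$ is replaced by $\tau_n/\log^2n$;*

*(b) the densities in the sets $\mathcal G_n$ have a common positive lower bound, and $r_n(KI(g))$ is replaced by $\rho_n$.*

Proof: See the Appendix.

By (a), the limit holds uniformly over all of $\mathcal G$ whenever $nh^{d/2}\tau_n/\log^2n\to0$ and $n^2h^d\to\infty$. Such bandwidths exist for every $s$ and $d$.

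D'Amico's smoothness and positivity conditions correspond to (b) with $d=1$ and $s=3$. It then suffices that $nh^{13/2}\to0$ and $n^2h\to\infty$. This contains her range, $nh^5\to0$ and $nh\to\infty$, and places no restriction on the size of $KI(g)$.

### 4.2 Optimal accuracy

Define the local minimax error

$$\mathcal R_n(\delta)=\inf_{\tilde K}\ \sup_{g\in\mathcal G:\,KI(g)\le\delta}\big\{E_g(\tilde K-KI(g))^2\big\}^{1/2},$$

where $\tilde K$ is any estimator based on all $n+n_0$ observations. The constants below do not depend on $n$ or $\delta$.

**THEOREM 2 (Upper bound):** *Assume A2 and A3, and take $h=h_*$. For all large $n$ and all $0<\delta\le1/2$,*

$$\sup_{g\in\mathcal G:\,KI(g)\le\delta}\big\{E_g(\widehat{KI}-KI(g))^2\big\}^{1/2}\le C\left(r_n(\delta)+\sqrt{\frac{\delta\log(1/\delta)}{n}}\right).$$

Proof: See the Appendix.

**THEOREM 3 (Lower bound):** *Assume A2, A3 and A5. For all large $n$ and all $\rho_n\le\delta\le1/2$,*

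$$\mathcal R_n(\delta)\ge c\left(\rho_n+\sqrt{\frac{\delta\log(1/\delta)}{n}}+\frac{\min\{\delta,\ \tau_n\delta^{\gamma/(1+\gamma)}\}}{\log^2n}\right).$$

*Consequently, for $\max(\rho_n,\tau_n^{1+\gamma})\le\delta\le1/2$,*

$$\mathcal R_n(\delta)\asymp\rho_n+\sqrt{\frac{\delta\log(1/\delta)}{n}}+\frac{\tau_n\,\delta^{\gamma/(1+\gamma)}}{\log^2n}. \tag{5}$$

Proof: See the Appendix.

The estimator of Theorem 2 attains (5) simultaneously over this range. For inference, choose $1/(nh^{d/2})=L_nr_n(\delta)$, where $L_n\to\infty$ as slowly as desired. Theorem 1, with the bound (16) on $v(g)$, then gives intervals that are uniformly valid on $\{g\in\mathcal G:KI(g)\le\delta\}$ and have length $O_P(L_n\mathcal R_n(\delta))$.

For $\rho_n\le\delta<\tau_n^{1+\gamma}$, Theorem 3 and the trivial estimate zero give $c\delta/\log^2n\le\mathcal R_n(\delta)\le\delta$. The logarithmic factor in that range is not determined here.

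## 5 Application to the Gamma family

D'Amico's simulations use a Gamma density with shape 9. Consider the Gamma densities conditioned on $[0,1]$, with shape in $[4,9]$ and rate in a compact interval. Take $s=3$ and $L$ large.

This is a minimal exponential family, and A2 holds with $b(x)=C(1+|\log x|)$. A3 and A5 hold with $\gamma=1/8$. Hence, for $(\log n/n)^{27/32}\le\delta\le1/2$,

$$\mathcal R_n(\delta)\asymp\sqrt{\delta\log(1/\delta)/n}+\delta^{1/9}n^{-3/4}(\log n)^{-5/4}.$$

For $\delta=n^{-x}$, the second term dominates when $9/14<x<27/32$. At $\delta=n^{-3/4}$, for example, the minimax error is of order $n^{-5/6}(\log n)^{-5/4}$. The usual formula for a quadratic functional, $\rho_n+\sqrt{\delta/n}$, would give $n^{-7/8}$. A single zero thus costs a power of $n$, whichever estimator is used.

## 6 Conclusions

After bias correction, the Kullback-Leibler distance to a regular parametric model has a feasible normal approximation that needs neither a positive density nor a small misspecification. For the models covered by A5, formula (5) gives the attainable accuracy and the price of the model's zero.

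The results concern the statistic (4), and not the uncorrected kernel statistic. They assume independent data on a cube and known $s$ and $L$. The tuning constants are chosen for the proofs rather than for finite samples. Adaptation to unknown smoothness and dependent data are not treated.

## 7 Appendix

Throughout, $n$ is large. The constants $C,c>0$ do not depend on $n$, $g$, $\delta$ or $h$, and all limits are uniform in $g$. The norm $\|\cdot\|$ is the $L^2$ norm over the main sample, given the pilot sample.

Put $\Delta_j(x)=E K_j(x,X)$, so that $\sum_{j\le J}\Delta_j=\Pi_Jg-w$.

On a cube of side $a$, the density $g$ is within $Ca^s$ of a polynomial. The projection $\Pi_j$ acts cube by cube, and $p(x)^2\le V_j(x)\int_Qp^2/w$ for a polynomial $p$ on a cube $Q$ of level $j$. Together with the equivalence of norms on polynomials, these facts give, on such a cube with side $a$,

$$V_j\le Ca^{-d}\sup_Qw,\qquad|\Pi_jg-g|\le Ca^s\Big\{1+\Big(V_j\int_Q\frac1w\Big)^{1/2}\Big\}. \tag{6}$$

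### 7.1 Preliminary lemmas

**Lemma 1.** *(i) Let $Y_i(\theta)$ be independent, centered and continuously differentiable, with $|Y_i|+|\nabla Y_i|\le B_i$. For $q>\max(2,\dim\Theta)$,*

$$\Big\|\sup_\theta\Big|\sum_iY_i(\theta)\Big|\Big\|_{L^q}\le C_q\Big(\sum_i\|B_i\|_{L^q}^2\Big)^{1/2}.$$

*(ii) For $g\in\mathcal G$, $|\hat\theta-\theta^*|=O_P(n^{-1/2})$ and $\|P_n\log(f_{\hat\theta}/f_{\theta^*})\|\le C/n$.*

*Proof.* Sobolev's inequality gives $\sup|F|^q\le C\int_\Theta(|F|^q+|\nabla F|^q)$. Taking expectations and applying the Marcinkiewicz-Zygmund inequality proves (i).

By (i), $Z=\sup_\theta|(P_n-P)\nabla\log f_\theta|$ has $L^4$ norm at most $Cn^{-1/2}$. By A4,

$$0\le P_n\log(f_{\hat\theta}/f_{\theta^*})\le Z|\hat\theta-\theta^*|-c_\Theta|\hat\theta-\theta^*|^2\le Z^2/(4c_\Theta).$$

This proves (ii). ∎

Call a dyadic cube of side $a$ *regular* if $\min g\ge\max\{\frac13\max g,\Lambda a^s\}$ on it. Subcubes of regular cubes are regular. Let $\omega(a)$ be the total volume of the irregular cubes of side $a$, with $\omega(2)=1$.

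**Lemma 2.** *Under A3, $\omega(a)\le C\{a^{s\gamma}+KI(g)^{\gamma/(1+\gamma)}\}$.*

*Proof.* Let $f=f_{\theta^*}$ and $t=\max\{\Lambda'a^s,KI(g)^{1/(1+\gamma)}\}$, where $\Lambda'\ge2\Lambda$ is a large constant. By flatness, a cube that meets $\{f\le t\}$ lies in $\{f\le1.1t\}$. Such cubes have total volume at most $Ct^\gamma$.

On any other cube $Q$ we have $u\le f\le1.1u$ for some $u>t$, and $g$ is within $u/100$ of a polynomial $p$. If $Q$ is irregular, then $\sup_Q|g-u|>u/2$.

The function $|p-u|$ is at least half its maximum on a fixed fraction of $Q$. On that set $|g-f|\ge u/10$, so $\int_Q(\sqrt g-\sqrt f)^2\ge ct|Q|$. Since $\int(\sqrt g-\sqrt f)^2\le KI(g)$, these irregular cubes have total volume at most $C\,KI(g)/t\le Ct^\gamma$. ∎

Under A3, put $r=r_n(KI(g))$ and

$$W=\min\{1,\ H^d+\tau^\gamma+KI(g)^{\gamma/(1+\gamma)}\}.$$

In case (a) of Theorem 1, put $r=\tau_n/\log^2n$ and $W=1$. In case (b), where all cubes below a fixed size are regular, put $r=\rho_n$ and $W=H^d$. In all three cases, for dyadic $a=H^z\in[H,1]$,

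$$\omega(2a)\le CW^z\le CW(a/H)^d,\qquad\rho_n\le r,\qquad\tau W\le Cr\log^2n. \tag{7}$$

Let $\vartheta=d/(4s+d)$, so that $1/n=n^{-\vartheta}\rho_n$. Take $\kappa\in(0,1)$ small enough that $H^{-3\kappa d}\le n^{\vartheta/4}$. Then

$$\tau WH^{-3\kappa d}/n\le n^{-\vartheta/2}r^2. \tag{8}$$

**Lemma 3.** *Equation (2) has a bounded solution. For suitable $\Lambda$ and $A\ge1$, the following statements hold on a pilot event $\mathcal E$ of probability at least $1-n^{-6}$.*

*(i) Every regular cube of side at least $H^{1-\kappa}$ is accepted. On an accepted cube of side $a$, $\min g\ge a^s$ and $\max g\le5\min g$.*

*(ii) On $S_a$, with $\lambda_j=2^{-j}\beta^{\bar z}$,*

$$|g-w|\le C\beta^{s\bar z}\sqrt{a^sw},\qquad|g/w-1|\le C\beta^{s\kappa},$$

$$V_j\le Cw(a\lambda_j)^{-d},\qquad|\Pi_jg-g|\le C(a\lambda_j)^s,\qquad|\Delta_j|\le C\lambda_j^s\sqrt{a^sw}.$$

*(iii) On each base cube $Q\subset S_0$, and for $0\le j\le N$,*

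$$\int_QR^2/w\le C\tau|Q|,\qquad|g-w|\le CR,\qquad g\le Aw,$$

$$|\Pi_jg-g|\le C2^{-js/2}R,\qquad R^2\le C\tau(\tau+\max_Qg).$$

*The constants depend only on $s,d,L,\eta$.*

*Proof.* **Parts (i) and (ii).** Apply Bernstein's inequality to the coefficients of $\hat p_Q$, and take a union bound over all dyadic cubes of side $a\ge H$. Since $\mu a^{-d}\le Ca^s$, with probability at least $1-n^{-7}$,

$$\sup_Q|\hat p_Q-g|\le C\Big\{a^s+\big(\mu a^{-d}\max_Qg\big)^{1/2}\Big\}\le\frac{\max_Qg+\Lambda a^s}{100}.$$

The last inequality fixes $\Lambda\ge100$. On a regular cube the error is at most $0.04\min g$. On an accepted cube it is at most $0.07\min\hat p_Q$. This gives (i).

Now use the first bound on cubes of side $\beta_a\ge H$. Because $\mu\beta_a^{-d}\asymp a^s\beta^{2s\bar z}$ and $g\ge a^s$, it gives the first line of (ii). The second line follows from (6).

**Existence in (2).** Fix $Q$. Put $\mu_j=(H2^{-j})^{s+d}$, and let $\mathbf b_j$ be a vector of basis functions of level $j$ on $Q$. Define

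$$\Gamma_x(u)=\int_0^u\frac{dy}{\max(\tilde g(x),\sqrt y)}\ge2\sqrt u-\tilde g(x).$$

Over positive definite matrices $M_0,\dots,M_N$, maximize

$$\sum_j\mu_j\log\det M_j-\int_Q\Gamma_x\Big(\sum_j\mu_j\mathbf b_j^\top M_j\mathbf b_j\Big)dx.$$

The integral grows at least as fast as the square root of the largest eigenvalue. The objective therefore tends to $-\infty$ when that eigenvalue diverges. It also does so when the eigenvalues stay bounded and one tends to zero. Hence a maximum exists.

Its first-order conditions are $M_j^{-1}=\int_Q\mathbf b_j\mathbf b_j^\top/w$, where $w=\max\{\tilde g,(\sum_j\mu_j\mathbf b_j^\top M_j\mathbf b_j)^{1/2}\}$. Thus $\mathbf b_j^\top M_j\mathbf b_j=V_j$, which is (2). We fix one solution for each of the finitely many possible $\tilde g$.

**Part (iii).** The integral $\int_QV_j/w$ is the dimension of the level-$j$ space on $Q$, which is $C2^{jd}$. Summing over $j$ gives the first bound. Also $w\ge\tau$ and $1\le V_0\int_Q1/w$, so $R\ge\tau$.

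There are at most $n^C$ candidates in Step 2. One of them, $p$, satisfies $|p-g|\le C\tau$: round the coefficients of a Taylor polynomial and add a multiple of $\tau$. For every candidate $p'$, direct calculation gives

$$Ee^{\{\mathcal L(p')-\mathcal L(g)\}/2}\le e^{-\frac{n_0}2\int_Q(\sqrt{p'}-\sqrt g)^2},\qquad Ee^{\mathcal L(g)-\mathcal L(p)}\le e^{n_0\int_Q(g-p)^2/p}\le n^C.$$

Apply Markov's inequality and a union bound over candidates and over all cubes of side $H$. Since $\mathcal L(\tilde g)\ge\mathcal L(p)$, with probability at least $1-n^{-7}$ we have $\int_Q(\sqrt{\tilde g}-\sqrt g)^2\le C\mu_0$ on all these cubes. Hence also $\int_Q(\sqrt{\tilde g}-\sqrt p)^2\le C\mu_0$.

Define $\xi\ge0$ by $\xi^2\mu_0=\int_Q(p-\tilde g)^2/w$. Then $|p-\tilde g|\le\xi R\le\xi w$, so $p+\tilde g\le(2+\xi)w$. It follows that

$$\xi^2\mu_0\le2(2+\xi)\int_Q(\sqrt p-\sqrt{\tilde g})^2\le C(2+\xi)\mu_0.$$

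Therefore $\xi\le C$. Since $0\le w-\tilde g\le R$ and $\tau\le R\le w$, we obtain $|g-w|\le CR$ and $g\le Aw$.

For a cube $Q'$ of level $j$,

$$(H2^{-j})^{2s}V_j\int_{Q'}1/w\le2^{-js}\mu_jV_j\le2^{-js}R^2.$$

Thus (6) gives the bound on $\Pi_jg-g$.

Finally, (6) gives $R^2\le C\tau\sup_Qw$. Combined with $|g-w|\le CR$, this yields $\sup_Qw\le C(\tau+\max_Qg)$ and the last bound. ∎

**Lemma 4.** *On $[0,A]$, $|\psi(u)-\psi_m(u)|\le Cm^{-2}|u-1|^{2+\nu}$. Also $\sum_t|q_t|\le C^m$.*

*Proof.* Taylor's formula and a change of variable give

$$\psi(u)=(u-1)^2\int_0^\infty\frac{y\,dy}{(1+y)^2(u+y)}.$$

The error is therefore at most $|u-1|^{2+\nu}\int_0^\infty dy/T_m(1+2y/A)$.

All derivatives of $T_m$ at 1 are nonnegative, and $T_m''(1)=m^2(m^2-1)/3$. Hence $T_m(1+2y/A)\ge1+cm^4y^2$, which proves the first claim.

In particular, $\psi_m$ is bounded on $[0,A]$. Bernstein's inequality for the growth of polynomials bounds it by $C^m$ on the complex circle $|u-1|=1$. Cauchy's formula then bounds its coefficients. ∎

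**Lemma 5.** *Suppose $g\le Aw$ and $t\le n/2$. For each nonempty $I\subset\{1,\dots,t\}$, choose any $l_I\in I$. Then*

$$\|U_{\mathbf j}(D)-EU_{\mathbf j}(D)\|\le\sum_{I\ne\emptyset}\Big\{\frac{(2A)^{|I|}|I|!}{n^{|I|}}\int_Dw^{3-2t}\prod_{l\notin I}\Delta_{j_l}^2\prod_{l\in I\setminus\{l_I\}}V_{j_l}\Big\}^{1/2}.$$

*Proof.* Expand each $K_j$ as $\Delta_j+(K_j-\Delta_j)$. The term with centered factors in $I$ is a completely degenerate U-statistic of order $i=|I|$. Its variance is at most $i!(2/n)^i$ times the second moment of its kernel.

That kernel is obtained by centering, in each argument, the function

$$\int F(x)\prod_{l\in I}\Pi^{(l)}(x,x_l)\,dx,\qquad F=1_D\,w^{1-t}\prod_{l\notin I}\Delta_{j_l}.$$

Here $\Pi^{(l)}=\Pi_{j_l}-\Pi_{j_l-1}$, with $\Pi_{-1}=0$. Centering does not increase the second moment, and replacing $g$ by $w$ costs a factor $A^i$.

Each $\Pi^{(l)}$ is an orthogonal projection in $L^2(1/w)$. Hence, for any function $F_1$,

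$$\int\Big(\int F_1(x)\Pi^{(l)}(x,x')\,dx\Big)^2w(x')\,dx'\le\int F_1^2w,\qquad\int\Pi^{(l)}(x,x')^2w(x')\,dx'\le V_{j_l}(x).$$

Use the first inequality in coordinate $l_I$ and the second in the others. ∎

### 7.2 Expansion of the statistic

Let $\{e\}$ be an $L^2(1/w)$-orthonormal basis of the $k$-dimensional space of piecewise polynomials on the cells. Put

$$G(x,x')=\sum_e\frac{e(x)e(x')}{w(x)w(x')}.$$

Let $G_0$ be $G$ centered in both arguments under $g$.

**Proposition.** *On $\mathcal E$, the statistic before truncation satisfies*

$$\widehat{KI}-KI(g)=(P_n-P)\ell+\frac1{n(n-1)}\sum_{i'<i}G_0(X_{i'},X_i)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le Cr. \tag{9}$$

*Moreover,*

$$\frac1n\int\frac{(g-w)^2}{w}\le Cr^2,\qquad ch^{-d}\le k\le C(h^{-d}+n^2r^2). \tag{10}$$

*Proof.* By (1),

$$\widehat{KI}-KI(g)=(P_n-P)\ell+(\hat\Psi-\Psi)-(P_n-P)\log\frac gw-P_n\log\frac{f_{\hat\theta}}{f_{\theta^*}}.$$

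Lemma 1 handles the last term. Since $u\log^2u\le(u-1)^2$, the first bound in (10) will handle the third. It remains to prove (10) and to analyze $\hat\Psi-\Psi$.

The parent of a maximal accepted cube is irregular. The set $S_0$ is a union of irregular cubes of the smallest admissible side. Thus (7) gives

$$|S_0|\le CWH^{-\kappa d},\qquad|S_a|\,a^s\le C(\tau W)^z. \tag{11}$$

We also use $a^{-(s+d)}\le Cn^z$. Since $a$ is dyadic, $\sum_an^{-cz}$ is bounded for each $c>0$.

**The zone $S_0$.** By Lemmas 3 and 4, replacing $\psi$ by $\psi_m$ costs at most

$$Cm^{-2}\int_{S_0}(R^2/w)(R/w)^\nu.$$

For a base cube $Q\subset S_0$, let $a\ge H$ be the smallest dyadic number such that its ancestor of side $2a$ is irregular. Either $a=H$, or its ancestor of side $a$ is regular. In both cases Lemma 3(iii) and $R\le w$ give $(R/w)^2\le C(H/a)^s$ on $Q$.

The cubes with a given $a$ have total volume at most $\omega(2a)$. Since $\nu>2d/s$, the cost is at most

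$$Cm^{-2}\tau W\sum_{a\ge H}(a/H)^{d-s\nu/2}\le Cr.$$

Next, write

$$g-w=\Delta_0+\dots+\Delta_N+(g-\Pi_Ng).$$

Give the last term the index $N+1$. The term of index $j$ is then at most $C2^{-js/2}R$ in absolute value. For $t\ge2$ we have $w^{1-t}R^t\le R^2/w$, so

$$\Big|\int_{S_0}w^{1-t}(g-w)^t-\sum_{|\mathbf j|\le N}EU_{\mathbf j}(S_0)\Big|\le C^t\tau|S_0|\sum_{|\mathbf j|>N}2^{-s|\mathbf j|/2}\le C^t2^{-sN/4}\tau|S_0|.$$

For the variance, use $V_j\le CR^2\mu^{-1}2^{j(s+d)}$. When $|I|=i$ and $|\mathbf j|\le N$, the integral in Lemma 5 is at most

$$C^t\mu^{1-i}2^{(s+d)N}\tau|S_0|.$$

For $c_2<1$ we have $t\le\log n$, and hence $i!\le(\log n)^{i-1}$. There are at most $2^{N+t}$ indices $\mathbf j$. Summing with the coefficients $q_t$, the remaining error on $S_0$ has norm at most

$$C_*^m\Big\{2^{-sN/4}\tau|S_0|+2^{(s+d+2)N/2}\sqrt{\tau|S_0|/n}\Big\}, \tag{12}$$

where $C_*$ depends only on $s,d,L,\eta$.

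Choose $c_1$ so that $2^{(s+d+2)N/2}\le n^{\vartheta/8}$. Then choose $c_2$ small, and reduce $\kappa$ if needed, so that

$$C_*^m\le n^{\vartheta/8},\qquad C_*^m2^{-sN/4}H^{-\kappa d}\log^2n\le1.$$

By (7), (8) and (11), expression (12) is at most $Cr$. Also $n^{-1}\int_{S_0}(g-w)^2/w\le C\tau|S_0|/n\le Cr^2$.

**The zones $S_a$: higher-order terms.** Here

$$w\psi(g/w)=\frac{(g-w)^2}{2w}-\frac{(g-w)^3}{6w^2}+O(a^s\beta^{4s\bar z}),$$

and $g-w=\sum_{j\ge0}\Delta_j$ uniformly.

A triple is retained in (3) exactly when $\lambda_{j_1}\lambda_{j_2}\lambda_{j_3}\ge h_*^{9\bar z/4}$. By Lemma 3(ii) and (11), the Taylor remainder and the omitted triples contribute at most

$$C\log^2n\,(\tau W)^z\big\{(\beta^{4s})^{\bar z}+(h_*^{9s/4})^{\bar z}\big\}. \tag{13}$$

Every $\lambda_j$ is at most $\beta^{\bar z}\le h_*^{\bar z/4}$. In a retained triple, the larger of any two $\lambda$'s is therefore at least $h_*^{\bar z}$. The product of the two largest is at least $h_*^{3\bar z/2}$.

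Apply Lemma 5, taking for $l_I$ the finest level in $I$. The variance of a retained $U_{\mathbf j}(S_a)$ is at most

$$C|S_a|a^s\Big\{\frac{\beta^{4s\bar z}}{n}+\frac{(\beta^{2s}h_*^{-d})^{\bar z}}{n^2a^{s+d}}+\frac{h_*^{-3d\bar z/2}}{n^3a^{2(s+d)}}\Big\}.$$

Since $\rho_n=h_*^{2s}=h_*^{-d/2}/n$, this variance and $n^{-1}\int_{S_a}(g-w)^2/w$ are both bounded by

$$C(\tau W/n)^z\big\{(\beta^{2s}/n)^{\bar z}+(\beta^{2s}\rho_n^2)^{\bar z}+(\rho_n^3)^{\bar z}\big\}. \tag{14}$$

Each of

$$\beta^{4s},\qquad h_*^{9s/4},\qquad\beta^s/\sqrt n,\qquad\beta^s\rho_n,\qquad\rho_n^{3/2}$$

is at most $n^{-c}\rho_n$. For the third, this follows from $(4s+d)^2>8s(2s+d)$.

Because $\bar z\ge\kappa$, (7) and (8) show that (13) and the square root of (14) are at most $n^{-c}r$, with a smaller $c$. There are $O(\log n)$ zones, each with $O(\log^3n)$ retained triples, so the total is $o(r)$. This also completes the first bound in (10).

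**The zones $S_a$: quadratic term.** Let $\bar g=\Pi_{J_a}g$ on $S_a$, and let $S_+=S\setminus S_0$. The pilot $w$ is a polynomial on each cell. The quadratic part of (3) therefore equals

$$\frac12\int_{S_+}\frac{(\bar g-w)^2}{w}+(P_n-P)\Big(1_{S_+}\frac{\bar g-w}{w}\Big)+\frac1{n(n-1)}\sum_{i'<i}G_0(X_{i'},X_i).$$

The middle term has norm at most $Cr$, by the first bound in (10). By Pythagoras' theorem, the first term differs from $\frac12\int_{S_+}(g-w)^2/w$ by

$$\frac12\int_{S_+}\frac{(g-\bar g)^2}{w}\le C\sum_a(\tau WH^{2s\kappa})^z(h^{2s})^{\bar z}\le Cr\sum_an^{-cz}\le Cr.$$

This proves (9).

The number of cells in $S_a$ is

$$|S_a|h_a^{-d}\le C(n\tau WH^{-\kappa d})^z(h^{-d})^{\bar z}. \tag{15}$$

By (8), this is at most $Cn^{-\vartheta z/2}(n^2r^2+h^{-d})$. Summing gives the upper bound on $k$.

Finally, $\max g\ge1$ and A1 imply that there is a regular cube of side at least $c$. So some nonempty $S_a$ has $a\ge c$. There $z=O(1/\log n)$ and $h_a\asymp h$, which gives $k\ge ch^{-d}$. ∎

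### 7.3 Proof of Theorem 1

Condition on a pilot sample in $\mathcal E$, and put $\sigma^2=v(g)/n+k/(2n^2)$. By (10), $\sigma\asymp\bar\sigma_n(g)$. Thus $r=o(\sigma)$, $\sigma\to0$ and $n\sigma\ge n^\vartheta$.

**The quadratic kernel.** The nonzero eigenvalues of $G$ on $L^2(g)$ are those of the matrix $(\int ee'g/w^2)_{e,e'}$. By Lemma 3(ii), all $k$ of them are $1+o(1)$. The operator $G-G_0$ has rank at most two and bounded norm. Hence $G_0$ has bounded operator norm, and $EG_0^2=k(1+o(1))$.

The kernel $G$ vanishes unless its arguments lie in the same cell $Q$, where $|G|\le C/P(Q)$. Put $\Sigma_i=\sum_Q(nP(Q))^{-i}$, with the sum over cells. Then

$$EG_0^4\le Cn^2\Sigma_2,\qquad E\big\{E(G_0(X_1,X_2)^2\mid X_1)\big\}^2\le Cn\Sigma_1.$$

For a cell in $S_a$,

$$nP(Q)\ge na^sh_a^d\ge c(nh^d)^{\bar z}H^{\kappa dz}.$$

By (15) and (8),

$$\frac{\Sigma_2}{(n\sigma)^4}\le C\sum_a\Big(\frac{n\tau WH^{-3\kappa d}}{(n\sigma)^4}\Big)^z\Big(\frac{h^{-3d}}{n^2(n\sigma)^4}\Big)^{\bar z}\le C(n^2h^d)^{-\kappa}\sum_an^{-\vartheta z/2}\to0.$$

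Consequently $\Sigma_1\le\sqrt{k\Sigma_2}=o((n\sigma)^4)$ as well.

**The linear term.** Put $\ell_0=\ell-P\ell$ and $v=v(g)$. By A1 and A2, every moment of $\ell_0$ is uniformly bounded. Splitting at $|\ell_0|=n^{\vartheta/2}$ gives

$$E\ell_0^4\le n^\vartheta v+C/n=o(n^3\sigma^4).$$

**The normal limit.** The first two terms of (9) are the sum of the martingale differences

$$\xi_i=\frac{\ell_0(X_i)}n+\frac1{n(n-1)}\sum_{i'<i}G_0(X_{i'},X_i).$$

Their total variance is $\sigma^2(1+o(1))$. Given $X_i$, the summands in the second part are independent and centered. Hence

$$\sum_iE\xi_i^4\le C\{n^{-3}E\ell_0^4+n^{-4}(\Sigma_2+\Sigma_1)\}=o(\sigma^4).$$

Let $G_2$ be the kernel of the operator $G_0\circ G_0$. The sum of the conditional variances is

$$\frac vn+\frac{2\sum_i(n-i)(G_0\ell_0)(X_i)}{n^2(n-1)}+\frac{\sum_{i,i'}(n-\max(i,i'))G_2(X_i,X_{i'})}{n^2(n-1)^2}.$$

The kernel $G_2$ is degenerate, $EG_2(X_1,X_2)^2\le Ck$, and $EG_2(X_1,X_1)^2\le Cn\Sigma_1$. The variance of the last display is therefore at most

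$$C\{v/n^3+(\Sigma_1+k)/n^4\}=o(\sigma^4).$$

We use the inequality of Heyde and Brown (1970). For a martingale with total variance one, the Kolmogorov distance to the standard normal is at most

$$C\Big\{\sum_iE\xi_i^4+\operatorname{Var}\sum_iE(\xi_i^2\mid\mathcal F_{i-1})\Big\}^{1/5}.$$

After normalization, this bound tends to zero. Since $\|\mathrm{Rem}\|=o(\sigma)$, the ratio $(\widehat{KI}-KI(g))/\sigma$ is uniformly asymptotically normal. The truncation has no effect with probability tending to one, because $KI(g)$ is bounded.

**The standard error.** Let $\tilde v$ be the empirical variance of $\ell(X_i)$. Then

$$\tilde v-v=O_P\big((E\ell_0^4/n)^{1/2}+v/n\big)=o_P(n\sigma^2).$$

The empirical standard deviation is a seminorm. By (10) and Lemma 1,

$$|\sqrt{\hat v}-\sqrt{\tilde v}|\le\{P_n\log^2(g/w)\}^{1/2}+(P_nb^2)^{1/2}|\hat\theta-\theta^*|=O_P(\sqrt n\,r)=o_P(\sqrt n\,\sigma).$$

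Thus $\hat\sigma/\sigma\to1$ in probability. All bounds are uniform on $\mathcal E$, whose probability tends to one. ∎

### 7.4 Proof of Theorem 2

Let $KI(g)\le\delta$. For $u\ge0$,

$$u\log^2u\le C(1+\log_+u)\psi(u).$$

The integral of $g\ell^2$ over $\{f_{\theta^*}>\delta^{2/\gamma}\}$ is therefore at most $C\delta\log(1/\delta)$. The complementary set has volume at most $B\delta^2$. By Cauchy-Schwarz and $E\ell^4\le C$, it contributes at most $C\delta$. Hence

$$v(g)\le C\delta\log(1/\delta). \tag{16}$$

With $h=h_*$, (9), (10) and $EG_0^2\le Ck$ bound the conditional error on $\mathcal E$ by $\sqrt{v(g)/n}+Cr_n(\delta)$. Truncation can only reduce it. The complement of $\mathcal E$ adds at most $Cn^{-4}$ to the mean squared error. ∎

### 7.5 Proof of Theorem 3

By monotonicity of $\mathcal R_n$, it suffices to treat $\delta$ below a small constant. Put $\alpha=1/\gamma$ and $n'=n+n_0$. Fix a cube $Q_*$, away from the face $x_1=0$, on which $f_0$ is bounded below. Fix also a smooth density $\varphi_*$ supported in $Q_*$.

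The constant $c_0$ is chosen small first, and then the bound on $\delta$. All perturbations below are then small in $C^s$, so the resulting densities belong to $\mathcal G$ by A5.

We use the standard reduction to two hypotheses (Tsybakov, 2009, Chapter 2). Suppose two priors give laws of the data whose total variation distance is bounded away from one. If, with probability tending to one, they place $KI(g)$ in two intervals at distance $\Delta$, then the minimax error is at least $c\Delta$.

A4 applied to $f_0$ gives, for every bounded density $g$,

$$KI(g,f_0)-\frac{Z(g)^2}{4c_\Theta}\le KI(g)\le KI(g,f_0),\qquad Z(g)=\sup_\theta\Big|\int(g-f_0)\nabla\log f_\theta\Big|. \tag{17}$$

This follows from the identity $KI(g,f_\theta)=KI(g,f_0)+KI(f_0,f_\theta)+\int(g-f_0)\log(f_0/f_\theta)$.

**First term.** This is Ingster's construction. Divide $Q_*$ into $\lceil1/h_*\rceil^d$ equal cubes $Q_i$. Let $\varphi_i$ be the copy on $Q_i$ of a fixed nonzero smooth bump with integral zero. For independent random signs $\xi_i$, put

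$$g_\xi=f_0+c_0h_*^s\sum_i\xi_i\varphi_i.$$

Then $KI(g_\xi,f_0)\asymp c_0^2\rho_n$, so $KI(g_\xi)\le\delta$. Lemma 1(i) gives

$$EZ(g_\xi)^2\le C\sum_i\Big(h_*^s\int_{Q_i}b\Big)^2\le C\rho_nh_*^d.$$

By (17), $KI(g_\xi)\ge c\rho_n$ with probability tending to one.

The second moment of the likelihood ratio of the mixture with respect to $f_0$ is at most

$$\prod_i\cosh\Big(n'c_0^2h_*^{2s}\int\varphi_i^2/f_0\Big)\le\exp(Cc_0^4n^2h_*^{4s+d})=\exp(Cc_0^4).$$

Since $KI(f_0)=0$, we obtain $\mathcal R_n(\delta)\ge c\rho_n$.

**Second term.** Fix $s'\in(s,\alpha)$. Put $u_0=c_0\delta/\log(1/\delta)$ and $l=u_0^{1/(1+s')}$. Let $\varphi_l(x)=l^{-1}\varphi(x_1/l)$, where $\varphi$ is a smooth density supported in $(1/2,1)$. Consider

$$g_u=f_0+u(\varphi_l-\varphi_*),\qquad0\le u\le u_0.$$

The perturbation has $C^s$ norm $O(l^{s'-s})$.

On the support of $\varphi_l$, $f_0\asymp l^\alpha$ and $u_0\varphi_l=l^{s'}\varphi(x_1/l)$. Hence

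$$KI(g_{u_0},f_0)\asymp u_0\log(1/u_0)\asymp c_0\delta.$$

By convexity of $u\mapsto KI(g_u,f_0)$, all the $KI(g_u)$ are at most $\delta$. Cauchy-Schwarz gives $Z(g_{u_0})^2\le Cu_0^2/l=Cu_0l^{s'}$. Thus (17) gives $KI(g_{u_0})\ge c\delta$.

The squared Hellinger distance between $g_u$ and $g_{u'}$ is at most $C(\sqrt u-\sqrt{u'})^2$. Divide $[0,\sqrt{u_0}]$ into $\lceil\sqrt{nu_0}\rceil$ equal steps, noting that $nu_0\ge1$. Neighboring densities are at squared Hellinger distance at most $C/n$. For at least one neighboring pair, the values of $KI$ differ by at least

$$c\delta/\sqrt{nu_0}\ge c\sqrt{\delta\log(1/\delta)/n}.$$

This proves the second bound.

**Third term.** The construction uses moment matching, as in Wu and Yang (2016) and Han et al. (2020), inside a region from which the mass of $f_0$ has been removed. Put

$$l=(c_0\delta)^{1/(1+\alpha)},\qquad a=\min(H,l^{\alpha/s}).$$

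Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Set $g^\circ=f_0\chi(x_1/l)$. By A5, $f_0-g^\circ$ has $C^s$ norm $O(l^{\alpha-s})$.

Place $M\asymp la^{-d}$ disjoint cubes of side $a$ in the slab $l/2<x_1<l$. Let $\varphi_i$ be copies on these cubes of a fixed nonnegative smooth bump, with $\int\varphi_i=a^d$. For $\xi\in[0,1]^M$, put

$$g_\xi=g^\circ+c_0a^s\sum_i\xi_i\varphi_i+\zeta(\xi)\varphi_*,$$

where $\zeta(\xi)$ makes the integral equal to one.

Since $a^s\le l^\alpha$, we have $g_\xi\le f_0$ outside $Q_*$, and $0\le\zeta\le Cl^{1+\alpha}$. Therefore

$$KI(g_\xi)\le\int f_0\psi(g_\xi/f_0)\le Cl^{1+\alpha}\le\delta.$$

The desired lower bound is of the order of

$$\Delta=\frac{Ma^{s+d}}{\log^2n}\asymp\frac{\min\{\delta,\tau_n\delta^{\gamma/(1+\gamma)}\}}{\log^2n}.$$

If $\Delta\le\rho_n$, it follows from the first term. Otherwise $n^c\le M\le n^C$, and we proceed as follows.

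For every $m'\ge1$, there are two laws on $[0,1]$ with the same first $m'$ moments whose expectations of $u\log u$ differ by at least $c/m'^2$. This is the dual form of the classical fact that the best uniform approximation of $u\log u$ on $[0,1]$, by polynomials of degree $m'$, has error of order $m'^{-2}$ (see Jiao et al., 2015; Wu and Yang, 2016). Take $m'=\lceil C'\log n\rceil$, and draw the $\xi_i$ independently from one or the other law.

*Separation.* Up to a constant, $\int g_\xi\log g_\xi$ is the sum of a Lipschitz function of $\zeta(\xi)$ and

$$c_0a^{s+d}\sum_i(\xi_i\log\xi_i+b_n\xi_i),$$

where $b_n=O(\log n)$ is nonrandom.

The mean density $Eg_\xi$ is the same under both priors. The term $\max_\theta\int g_\xi\log f_\theta$ differs from its value at $Eg_\xi$ by at most

$$\sup_\theta\Big|\int(g_\xi-Eg_\xi)\log f_\theta\Big|.$$

By Lemma 1(i) and Hölder's inequality, this is $O_P(\sqrt M\,a^{s+d-d/q})$ for every large $q$. As $a\ge n^{-C}$ and $M\ge n^c$, this error and the fluctuations of the preceding terms are $o_P(\Delta)$. Thus

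$$KI(g_\xi)=C_n+c_0Ma^{s+d}E(\xi_1\log\xi_1)+o_P(\Delta),$$

with the same $C_n$ under both priors. The two centers differ by at least $c\Delta$.

*Indistinguishability.* A Poisson process with intensity $2n'g_\xi$ supplies $n'$ independent observations with probability tending to one. It therefore suffices to compare the two mixtures of Poisson processes.

Replace $\zeta(\xi)$ by its common mean. The expected squared Hellinger distance between the original and modified processes is at most

$$Cn\operatorname{Var}\zeta\le CnMa^{2(s+d)}\le C\tau\log n\to0.$$

After this change, the counts in the $M$ cubes are sufficient. They are independent mixtures of Poisson variables with means $\lambda\xi_i$, where $\lambda=2n'c_0a^{s+d}\le C\log n$.

Expand the Poisson probabilities in powers of $\xi_i$. The terms of degree at most $m'$ cancel, so the total variation distance is at most

$$M\sum_{j>m'}\frac{(2\lambda)^j}{j!}.$$

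This tends to zero when $C'$ is large. Hence $\mathcal R_n(\delta)\ge c\Delta$.

The three bounds prove the inequality. When $\delta\ge\tau_n^{1+\gamma}$, the minimum in it equals $\tau_n\delta^{\gamma/(1+\gamma)}$, and Theorem 2 gives (5). ∎
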